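# A Short Proof of the Optimal Bandwidth Formula for Density-Weighted Averages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Powell and Stoker gave an asymptotic formula for the bandwidth that minimizes the mean squared error of a density-weighted average. This paper gives a short, self-contained proof in their setting: i.i.d. data, a scalar kernel obeying their two assumptions on bias and second moment, and bandwidths that tend to zero. The optimal bandwidth is compared with a fixed multiple of itself. The comparison yields one linear inequality, and solving it gives the rate and the constant together. No preliminary bound on the rate is needed, and no approximate criterion is minimized. The requirement that the optimal bandwidth tend to zero cannot be dropped, but it holds automatically when the minimization is over a sufficiently short fixed interval $(0,\bar h)$.

*Keywords:* optimal bandwidth; U-statistic; density-weighting; semiparametric estimation.

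*JEL classification codes:* C13; C14.

## 1. Introduction

Many semiparametric estimators average, over all pairs of observations, a function that depends on a bandwidth $h$. Estimators of average densities, density-weighted average derivatives and density-weighted conditional covariances are of this kind. A wide bandwidth biases the average, while a narrow one makes its terms noisy.

Powell and Stoker (1996) resolved this tradeoff for the whole class. Suppose the bias of a term behaves like $Sh^{\alpha}$ and its second moment like $Qh^{-\gamma}$, in the sense of Assumptions 1 and 2 below. Their main result, Proposition 4.1, says that a vanishing bandwidth $h^+$ that minimizes mean squared error in samples of size $N$ obeys

$$
N^2(h^+)^{2\alpha+\gamma}\longrightarrow \frac{\gamma Q}{\alpha S^2}.
$$

Their derivation expands the mean squared error and subtracts its $N^{-1}$ term. Of the three leading terms that remain, one is discarded by comparing orders of magnitude, and the sum of the other two is minimized.[^1] The passage from that minimizer to the minimizer of the exact mean squared error is left informal. The usual way to complete such an argument is to establish the order of $h^+$, show that the rescaled criterion converges uniformly on compact sets, and deduce that the minimizers converge.

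In this paper we bypass these steps. We use only the fact that $h^+$ does at least as well as $\lambda h^+$, for fixed $\lambda$ near one. The $N^{-1}$ term cancels from this comparison, and what is left is an inequality that is linear in $N^2(h^+)^{2\alpha+\gamma}$. It bounds that quantity from below when $\lambda>1$ and from above when $\lambda<1$, and the two bounds meet as $\lambda\to1$.

The ingredients are classical. The count of overlapping pairs in Section 4.1 is due to Hoeffding (1948). Trapping a quantity between difference quotients and letting $\lambda\to1$ is the device used to prove the monotone density theorem (Bingham, Goldie and Teugels 1987, Theorem 1.7.2). Powell and Stoker also compare two proportional bandwidths, though for the different purpose of estimating $S$. Our contribution is to apply this comparison to the minimizer of the exact mean squared error.

Related bandwidth formulas were obtained by Hall and Marron (1987) for integrated squared density derivatives, and by Härdle and Tsybakov (1993) and Cattaneo, Crump and Jansson (2010) for weighted average derivatives. Closest to our concern with the exact minimizer are Chacón and Tenreiro (2012), who show that exact and asymptotically optimal bandwidths are asymptotically equivalent for kernel estimators of the functionals $\int f^{(r)}f$. None of these results is used below.

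Section 2 describes the problem, and Section 3 records the assumptions and the three moments through which they enter. Sections 4.1 and 4.2 contain the proof. Section 4.3 discusses its scope, and Section 5 concludes.

[^1]: References to their numbered statements follow the November 1994 working paper.

## 2. The Estimation Problem and an Example

Let $z_1,\dots,z_N$ be i.i.d., and let $p(z_i,z_j,h)$ be real-valued and symmetric in its first two arguments. The density-weighted average is

$$
\hat\delta(h)=\binom N2^{-1}\sum_{i<j}p(z_i,z_j,h). \tag{2.1}
$$

Its mean is $\delta(h)=E[p(z_1,z_2,h)]$, and it estimates $\delta_0=\lim_{h\to0}\delta(h)$. We write its exact mean squared error as

$$
M_N(h)=E\big[(\hat\delta(h)-\delta_0)^2\big]. \tag{2.2}
$$

Powell and Stoker work throughout with bandwidths that tend to zero, and we keep this convention. Thus $h^+=h^+(N)\to0$ denotes a minimizer of $M_N$ over a fixed interval $(0,\bar h)$, where $0<\bar h\le\infty$. Such a sequence has the following property, which is all that we use: for each fixed $\lambda$ in a neighborhood of $1$,

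$$
M_N(h^+)\le M_N(\lambda h^+)\qquad\text{for all large }N. \tag{2.3}
$$

**Example 2.1.** *(Average Density, Normal Design): Let $\phi_v$ denote the $\mathcal N(0,vI)$ density on $\mathbf R^k$. If $z_i$ has density $\phi_1$ and $p(z_i,z_j,h)=\phi_{h^2}(z_i-z_j)$, then (2.1) is the leave-out kernel estimator of $\delta_0=\int\phi_1^2$.*

## 3. The Moment Structure of the Kernel

Let $r(z_1,h)=E[p(z_1,z_2,h)\mid z_1]$ and $r_0(z_1)=\lim_{h\to0}r(z_1,h)$. The following are Powell and Stoker's assumptions, with orders taken as $h\to0$.

**Assumption 1.** *(Pointwise Bias): For some $\alpha>0$,*

$$
r(z_1,h)-r_0(z_1)=s(z_1)h^\alpha+s^*(z_1,h), \tag{3.1}
$$

*where $S\equiv E[s(z_1)]\ne0$ and $E[s^*(z_1,h)^2]=o(h^{2\alpha})$.*

**Assumption 2.** *(Second Moment): For some $\gamma>0$,*

$$
E[p(z_1,z_2,h)^2\mid z_1]=q(z_1)h^{-\gamma}+q^*(z_1,h), \tag{3.2}
$$

*where $Q\equiv E[q(z_1)]$ is finite and $E[q^*(z_1,h)^2]=o(h^{-\gamma})$.*

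These conditions make $s$ and $r_0$ square integrable.[^2] With $V=\operatorname{Var}[r_0(z_1)]$, they give

$$
m_0(h)\equiv(\delta(h)-\delta_0)^2=(S^2+o(1))\,h^{2\alpha}, \tag{3.3}
$$

$$
m_1(h)\equiv E[(r(z_1,h)-\delta_0)^2]=V+O(h^\alpha), \tag{3.4}
$$

$$
m_2(h)\equiv E[(p(z_1,z_2,h)-\delta_0)^2]=(Q+o(1))\,h^{-\gamma}. \tag{3.5}
$$

Taking expectations in (3.1) gives $\delta_0=E[r_0(z_1)]$ and (3.3). The triangle inequality in $L^2$ gives $|m_1(h)^{1/2}-V^{1/2}|\le\|r(\cdot,h)-r_0\|_2=O(h^\alpha)$, and hence (3.4). Taking expectations in (3.2) gives (3.5), because $m_2(h)-E[p^2]=\delta_0^2-2\delta_0\delta(h)$ stays bounded.

[^2]: For small $h$ we have $E[r^2]\le E[p^2]<\infty$. Subtracting (3.1) at two distinct small bandwidths shows that $s\in L^2$, and then (3.1) shows that $r_0\in L^2$.

## 4. Analysis of the Mean Squared Error

### 4.1. An Exact Expression

Put $g_{ij}=p(z_i,z_j,h)-\delta_0$, so that $\hat\delta(h)-\delta_0$ is the average of the $g_{ij}$. The expectation $E[g_{ij}g_{kl}]$ equals $m_0$, $m_1$ or $m_2$ according as the pairs $\{i,j\}$ and $\{k,l\}$ share zero, one or two indices. (In the middle case, condition on the shared observation.) A given pair is disjoint from $\binom{N-2}{2}$ pairs and shares exactly one index with $2(N-2)$ pairs. Expanding the square in (2.2) therefore gives

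$$
N(N-1)M_N(h)=(N-2)(N-3)\,m_0(h)+4(N-2)\,m_1(h)+2\,m_2(h). \tag{4.1}
$$

### 4.2. The Optimal Bandwidth

Write $h=h^+$ and

$$
x=N^2h^{2\alpha+\gamma}.
$$

Nothing is assumed about the size of $x$. Fix $\lambda\neq1$ near $1$, and let $N\to\infty$. Subtract (4.1) at $h$ from (4.1) at $\lambda h$, multiply by $h^\gamma$, and insert (3.3)–(3.5). The constant $V$ cancels, and (2.3) becomes

$$
0\le\big[S^2(\lambda^{2\alpha}-1)+o(1)\big]\,x+O(Nh^{\alpha+\gamma})+2Q(\lambda^{-\gamma}-1)+o(1).
$$

Since $Nh^{\alpha+\gamma}=h^{\gamma/2}\sqrt x\le h^{\gamma/2}(x+1)$ and $h\to0$, the middle term is absorbed by the two $o(1)$ terms. Hence

$$
\big[S^2(\lambda^{2\alpha}-1)+o(1)\big]\,x\ \ge\ 2Q(1-\lambda^{-\gamma})+o(1). \tag{4.2}
$$

The coefficient of $x$ has a positive limit if $\lambda>1$ and a negative limit if $\lambda<1$. Dividing by it, we find

$$
\liminf x\ge c(\lambda)\ \text{ if }\lambda>1,\qquad \limsup x\le c(\lambda)\ \text{ if }\lambda<1,
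$$

where

$$
c(\lambda)=\frac{2Q\,(1-\lambda^{-\gamma})}{S^2\,(\lambda^{2\alpha}-1)}.
$$

As $\lambda\to1$ from either side, $c(\lambda)\to\gamma Q/(\alpha S^2)$. Therefore $x\to\gamma Q/(\alpha S^2)$. Taking the $(2\alpha+\gamma)$-th root completes the proof of the following result.

**Proposition 4.1** (Powell and Stoker). *Let Assumptions 1 and 2 hold, or more generally (3.3)–(3.5) with $S\neq0$. Let $h^+\to0$ minimize $M_N$ over $(0,\bar h)$, or more generally satisfy (2.3). Define*

$$
h^{++}=\left[\frac{\gamma\,E[q(z)]}{\alpha\,\{E[s(z)]\}^2}\right]^{\frac1{2\alpha+\gamma}}\left[\frac1N\right]^{\frac2{2\alpha+\gamma}},
$$

*with $E[q(z)]$ and $E[s(z)]$ read as $Q$ and $S$ in the more general case. Then $h^{++}-h^+=o\big(N^{-2/(2\alpha+\gamma)}\big)$.*

### 4.3. Scope and Interpretation

The proof is complete as it stands, and the remarks below are not part of it. The argument does not require the condition $2\alpha>\gamma$ associated with root-$N$ asymptotic normality. It allows $Q=0$ and $V=0$, and it needs no continuity of $M_N$ in $h$.

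#### 4.3.1. The Convention That the Bandwidth Vanishes

Some such convention is unavoidable, because the assumptions describe $p$ only as $h\to0$. Redefining $p(\cdot,\cdot,1)$ to equal the constant $\delta_0$ leaves them intact, but makes $h=1$ a global minimizer for every $N$.[^3]

The convention is automatic whenever

$$
\inf_{\varepsilon\le h<\bar h}m_0(h)>0\qquad\text{for every }\varepsilon\in(0,\bar h). \tag{4.3}
$$

By (3.3), this holds for every sufficiently small fixed $\bar h$. To see that it suffices, let $h^+$ be any minimizer over $(0,\bar h)$. For each small fixed $h$, (4.1) gives

$$
m_0(h^+)\le M_N(h^+)\le M_N(h)\longrightarrow m_0(h).
$$

The right side can be made arbitrarily small. Thus $m_0(h^+)\to0$, and (4.3) forces $h^+\to0$.

[^3]: Positive limits also arise naturally. Chacón, Montanero, Nogales and Pérez (2007) find them for the optimal bandwidth in density estimation with superkernels.

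#### 4.3.2. Approximate Minimizers

Without continuity, the infimum of $M_N$ need not be attained. It is enough that $h^+\to0$ come within $o(N^{-4\alpha/(2\alpha+\gamma)})$ of the infimum. After multiplication by $N(N-1)h^\gamma$, this allowance is $o(x^{\gamma/(2\alpha+\gamma)})$. That is $o(x+1)$, so (4.2) is unchanged. Sequences this close to the infimum always exist, and under (4.3) they tend to zero by the argument just given.

#### 4.3.3. The Pointwise Bandwidth

The same inequality gives Powell and Stoker's Proposition 3.1. Let $\hat r(z_1,h)=(N-1)^{-1}\sum_{j\ge2}p(z_1,z_j,h)$. Conditioning on $z_1$ and applying Assumptions 1 and 2,

$$
\begin{aligned}
E[(\hat r-r_0)^2]&=E[(r-r_0)^2]+\frac{E[p^2]-E[r^2]}{N-1}\\
&=(E[s^2]+o(1))\,h^{2\alpha}+(Q+o(1))\,N^{-1}h^{-\gamma}.
\end{aligned}
$$

Suppose $h^*\to0$ minimizes this criterion. Comparing $h^*$ with $\lambda h^*$ gives (4.2) with $x=N(h^*)^{2\alpha+\gamma}$, with $E[s^2]$ in place of $S^2$, and with $Q$ in place of $2Q$. Hence

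$$
N(h^*)^{2\alpha+\gamma}\to\frac{\gamma Q}{2\alpha E[s^2]}.
$$

The faster rate of $h^+$, known as undersmoothing, comes from the presence of $N^2$ rather than $N$ in $x$.

#### 4.3.4. The Normal Design

In Example 2.1, convolution of normal densities gives $r(z,h)=\phi_{1+h^2}(z)$, which differs from $\phi_1(z)$ by $O(h^2)$ uniformly in $z$. It also gives

$$
\delta(h)=[2\pi(2+h^2)]^{-k/2},\qquad E[p^2]=(4\pi h^2)^{-k/2}\,[\pi(4+h^2)]^{-k/2}.
$$

So (3.3)–(3.5) hold with $\alpha=2$, $\gamma=k$, $S^2=k^2(4\pi)^{-k}/16$ and $Q=(4\pi)^{-k}$. Since $\delta(h)$ is strictly decreasing, (4.3) holds with $\bar h=\infty$. In every dimension $k$, any minimizer over all $h>0$ therefore satisfies $N^2(h^+)^{k+4}\to8/k$, in agreement with Powell and Stoker's equation (4.25).

## 5. Conclusion

We have proved Powell and Stoker's bandwidth formula, under their assumptions, from a count of pairs and one linear inequality. The inequality plays the role of a first-order condition, with the derivative in $\lambda$ taken only after the sample size has gone to infinity. For this reason the remainder terms need not be smooth, and the rate need not be known in advance. As in their Proposition 4.1, the bandwidths considered here are nonrandom, and the behavior of $\hat\delta$ at an estimated bandwidth is a separate question.
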